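# On the Sample Complexity of Compositional Minimax Optimization without Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for compositional minimax optimization assume that the inner function can be resampled at will. In distributionally robust value function approximation, however, one often has only a log of transitions, in which most of the $n$ states appear once or never. We characterize how long the log must be. For every smooth outer loss and every smooth, strongly convex divergence penalty, we prove upper and lower bounds of the form $n^{1-1/k}$ on the number of samples needed for an $\epsilon$-stationary point. Here $k$ is the degree needed to approximate the adversary's best response by polynomials to accuracy of order $\epsilon$. The upper bound comes from a new gradient method and is dimension-free. The lower bound holds for all algorithms. For squared Bellman residuals, the cost is $n^{1/2}$ without robustness and $n^{3/4}$ with a weak $\chi^2$ adversary. It jumps to $n^{1-\Theta(\epsilon)}$ at an explicit threshold of adversarial strength. For linear value functions, we determine the minimax excess risk in all three phases up to constants.

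## 1 Introduction

Many learning objectives contain both an adversary and a nonlinear function of an expectation. [Gao *et al.*, 2021] studied these compositional minimax problems and proposed the stochastic compositional gradient descent ascent (SCGDA) method. Their experiments concern distributionally robust value function approximation, where an adversary reweights the squared Bellman residuals of $n$ states. That problem has the form

$$\min_{x\in\mathbb R^d}\Phi(x),\qquad \Phi(x)=h(x)+\max_{y\in\mathcal Y}\Big\{\sum_{i=1}^n y_i f(g_i(x))-\frac1n\sum_{i=1}^n\phi(ny_i)\Big\}, \tag{1}$$

where $g_i(x)=\mathbb E_{\xi\sim P_i}[g(x;\xi)]\in\mathbb R^p$, $\mathcal Y$ is the probability simplex, $\phi$ is a divergence penalty, and $h$ is a regularizer. In their application, $\xi$ is a transition out of state $i$, $f(z)=z^2$, and $\phi$ is the $\chi^2$ penalty $\phi(w)=(w-1)^2/(2\tau)$.

SCGDA and its successors track the whole vector $(g_1,\dots,g_n)$. Each inner sample must then contain a transition from every state, or else have variance that grows with $n$. Their guarantees are therefore at least linear in $n$. Conditional sampling methods avoid this cost by returning to a chosen state many times, which requires a simulator. With logged data, neither remedy is available when states outnumber transitions. This is the double sampling problem [Baird, 1995].

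Can Eq. (1) be solved at all from such a log, and what does the adversary add to the cost of composition? We show that both answers are governed by one integer, the degree of the adversary's best response. For $f(z)=z^2$, fixed small $\epsilon$ and $n\to\infty$, the outcome is as follows.

| Penalty | Samples needed for an $\epsilon$-stationary point |
|---|---|
| no adversary | $\Theta(n^{1/2})$ |
| $\chi^2$, $0<\tau\le1$ | $\Theta(n^{3/4})$ |
| Kullback–Leibler | $n^{1-(1/2+o(1))\log\log(1/\epsilon)/\log(1/\epsilon)}$ |
| $\chi^2$, $\tau>1$ | $n^{1-\Theta(\epsilon)}$ |

Our contributions are the following:

- We give a method that solves every problem of the form (1), with nonconvex $\Phi$ and arbitrary $d$, from a number of logged samples that is sublinear in $n$.
- We prove a lower bound of the same form for each individual pair $(f,\phi)$. It identifies exactly which problems admit a power saving in $n$ that is uniform in $\epsilon$.
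- For linear value functions with the $\chi^2$ penalty, we determine the minimax excess risk for every sample size $N\le n$.

## 2 Related Works

**Compositional minimax problem** With a resampling oracle and condition number $\kappa$, SCGDA uses $O(\kappa^4/\epsilon^4)$ samples. Variance reduction improves this to $\tilde O(\kappa^3/\epsilon^3)$ [Liu *et al.*, 2023]. Merely concave adversaries are treated by [Deng *et al.*, 2024; Zhang *et al.*, 2026a]. Tight lower bounds for non-compositional minimax problems appear in [Zhou, 2026; Zhang *et al.*, 2026b]. Robust methods whose cost is independent of $n$ [Levy *et al.*, 2020] evaluate each sampled loss exactly, which is impossible for $f(g_i(x))$.

**Compositional minimization problem** Tracking the inner value goes back to [Wang *et al.*, 2017]. Conditional stochastic optimization [Hu *et al.*, 2020] draws several inner samples for each outer sample, and [He and Kasiviswanathan, 2023] reduce its bias by extrapolation. The closest result for logged data is due to [Duan *et al.*, 2021]. They prove an $\Omega(\min\{1,\sqrt n/N\})$ lower bound on the excess non-robust Bellman error, and obtain single-sample upper bounds under completeness assumptions. We make no realizability or completeness assumption.

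**Functional estimation** Our basic tools come from statistics: unbiased estimation of a polynomial approximation, and its dual, moment-matching priors [Lepski *et al.*, 1999; Cai and Low, 2011; Jiao *et al.*, 2015; Wu and Yang, 2016]. Our dichotomy resembles the one for Rényi entropy, where an integer order $k\ge2$ costs $n^{1-1/k}$ samples and a non-integer order above one costs nearly $n$ [Acharya *et al.*, 2017]. Those works estimate a single number. We must optimize in arbitrary dimension, prove that optimization itself is hard, and handle the simplex constraint that couples all states.

## 3 Polynomial Response Gradient Descent Ascent Method

We first fix the setting. Let $Z=[-1,1]^p$, and write $\operatorname{avg}_i$ for the average over all $n$ states.

**Assumption 1.** *(Smoothness and boundedness) The function $f:Z\to\mathbb R$ has a Lipschitz gradient and is normalized to have range $[0,1]$. We have $g_i(x)\in Z$ for all $i$ and $x$. For a fixed $G\ge2p$, the functions $g(\cdot;\xi)$ and $h$, their gradients, and the Lipschitz constants of their gradients are bounded by $G$.*

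**Assumption 2.** *(Strong concavity) The penalty $\phi$ is continuous on $[0,\infty)$, twice continuously differentiable on $(0,\infty)$, and strongly convex on bounded intervals. Moreover, $\phi(1)=\phi'(1)=0$ and $\phi'(\infty)=\infty$.*

**Assumption 3.** *(Logged data) The algorithm knows $n,f,\phi,h$ and $g(\cdot;\cdot)$, but not $P_1,\dots,P_n$. It receives $N$ independent pairs $(i,\xi)$, with $i$ uniform and $\xi\sim P_i$.*

Define the conjugate and the *best response*

$$\phi^*(t)=\max_{w\ge0}\{tw-\phi(w)\},\qquad q(t)=(\phi^*)'(t)=\arg\max_{w\ge0}\{tw-\phi(w)\}.$$

The function $q$ is nondecreasing and Lipschitz on $[-1,1]$. It equals $1$ only at $t=0$, and its derivative is bounded away from zero on $[0,1]$. We also allow the problem with no adversary, where $y$ is uniform, by setting $q\equiv1$ and $\phi^*(t)=t$.

Let $N^*(\epsilon,n)$ be the least $N\ge1$ for which some algorithm guarantees $\mathbb E\|\nabla\Phi(\hat x)\|\le\epsilon$ on all instances with the given $f,\phi,G$, in every dimension. Positive constants $c,C$ may change between occurrences. They depend only on $f,\phi,G$ and the parameter $\delta$ below, and never on $n,N,d,k,\epsilon$.

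The optimal adversary gives state $i$ the weight $ny_i=W_\eta(g_i(x))$, where

$$W_\eta(z)=q(f(z)-\eta)$$

and $\eta\in[0,1]$ makes the weights average to one (Lemma 1). The gradient is then

$$\nabla\Phi(x)=\nabla h(x)+\operatorname{avg}_i\nabla g_i(x)^\top(W_\eta\nabla f)(g_i(x)). \tag{2}$$

Thus we need only two averages over states, rather than the individual values $g_i(x)$. If $W_\eta$ and $W_\eta\nabla f$ are replaced by polynomials, both averages can be estimated from the few states that happen to recur in the log.

**Definition 1.** *For $\delta\in[0,1/2)$, let $Z_\delta=(1-\delta)Z$. The response degree $k_\delta(\epsilon)$ is the least $k\ge1$ such that, for every $\eta\in[\delta,1-\delta]$ and uniformly on $Z_\delta$:*

- *$W_\eta$ is within $\epsilon$ of a polynomial $U_\eta$ of degree at most $k$;*
- *$W_\eta\nabla f$ is componentwise within $\epsilon$ of a polynomial map $V_\eta$ of degree at most $k-1$.*

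By Jackson's theorem, a Lipschitz function on a cube is within $C/k$ of a polynomial of degree $k$ [DeVore and Lorentz, 1993]. Hence $k_\delta(\epsilon)\le k_0(\epsilon)\le C/\epsilon$ for $\epsilon\le1$.

For a polynomial $U$ of degree at most $j$, define $\hat U(z_1,\dots,z_j)$ by replacing each monomial $z^{(l_1)}\cdots z^{(l_s)}$ with $z_1^{(l_1)}\cdots z_s^{(l_s)}$. If the arguments are independent with common mean $z$, then $\mathbb E\hat U=U(z)$.

---

**Algorithm 1** Polynomial Response Gradient Descent Ascent (PRGDA)

**Initialization:** $x_1=0$; accuracy $\epsilon'$; degree $k=k_0(\epsilon')$ with polynomials $U_\eta,V_\eta$; a grid $H\subset[0,1]$ of mesh $\epsilon'$; integers $B,T$; a smoothness constant $L$ of $\Phi$.

1. List the states that occur at least $k$ times, in random order. Keep the first $k$ samples $\xi_{i,1},\dots,\xi_{i,k}$ of each. If fewer than $BT$ states are listed, return $x_1$.
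2. **For** $t=1,\dots,T$, let $\mathcal B_t$ be the next $B$ listed states and put $z_{i,j}=g(x_t;\xi_{i,j})$.
   - For $\eta\in H$, define
   $$u_t(\eta)=\frac1B\sum_{i\in\mathcal B_t}\hat U_\eta(z_{i,1},\dots,z_{i,k}),\qquad u_t'(\eta)=\frac1B\sum_{i\in\mathcal B_t}\nabla g(x_t;\xi_{i,k})^\top\hat V_\eta(z_{i,1},\dots,z_{i,k-1}).$$
   - Update the adversary: $\eta_t\in\arg\min_{\eta\in H}|u_t(\eta)-1|$.
   - Update the model: $x_{t+1}=x_t-v_t/L$, where $v_t=\nabla h(x_t)+u_t'(\eta_t)$.
3. Return a uniformly random one of $x_1,\dots,x_T$.

---

**Theorem 1.** *Given Assumptions 1–3 and any $\delta\in(0,1/2)$, there is a constant $C$ with the following property. For $\epsilon\in(0,1)$, put $\underline k=k_\delta(C\epsilon)$ and $\bar k=k_0(\epsilon/C)$. If $n\ge C^{\bar k}\epsilon^{-5}$, then*

$$\tfrac17\,\underline k\,n^{1-1/\underline k}\ \le\ N^*(\epsilon,n)\ \le\ C\,\bar k\,n^{1-1/\bar k}\,\epsilon^{-4/\bar k}. \tag{3}$$

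*Algorithm 1 attains the upper bound. The lower bound already holds for $d=1$.*

The definitions of the two degrees differ only by a constant factor in the accuracy and an arbitrarily thin trimming of the domain. In particular, $O_\epsilon(n^{1-c\epsilon})$ samples always suffice. The next result says when the saving survives as $\epsilon\to0$.

**Corollary 1.** *Suppose there is a $k\ge1$ such that $z\mapsto\phi^*(f(z)-\eta)$ is a polynomial of degree at most $k$ on $Z$ for every $\eta\in[0,1]$, and take the least such $k$. Then $N^*(\epsilon,n)=\Theta_\epsilon(n^{1-1/k})$ for all small $\epsilon$. If there is no such $k$, then for every $\theta<1$ there is an $\epsilon>0$ with $N^*(\epsilon,n)=\Omega(n^\theta)$.*

If $f$ is a polynomial and $\phi^*$ is a polynomial on $[-1,1]$, then $k=\deg f\cdot\deg\phi^*$. So the degrees contributed by composition and by robustness multiply. A squared loss alone costs $n^{1/2}$, a weak $\chi^2$ adversary with a linear loss costs $n^{1/2}$, and together they cost $n^{3/4}$.

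## 4 Convergence Analysis

We establish four lemmas and then prove Theorem 1. The first contains the standard dual form of a divergence penalty [Ben-Tal and Teboulle, 2007].

**Lemma 1.** *For losses $\ell\in[0,1]^n$ in place of $(f(g_i(x)))_i$, there is an $\eta\in[0,1]$ such that $w_i=q(\ell_i-\eta)$ has average one. The unique maximizer in Eq. (1) is $y=w/n$, and the maximum is*

$$\min_{\eta'\in[0,1]}\{\eta'+\operatorname{avg}_i\phi^*(\ell_i-\eta')\}\in[0,1]. \tag{4}$$

*For all $\eta'\in[0,1]$ and $\ell'\in[0,1]^n$,*

$$\operatorname{avg}_i|q(\ell_i-\eta')-w_i|=|\operatorname{avg}_i q(\ell_i-\eta')-1|, \tag{5}$$

$$\operatorname{avg}_i|w_i(\ell)-w_i(\ell')|\le C\|\ell-\ell'\|_\infty. \tag{6}$$

*Eq. (2) holds, and $|\Phi|$, $\|\nabla\Phi\|$ and the Lipschitz constant of $\nabla\Phi$ are at most $C$.*

*Proof.* The average of $q(\ell_i-\eta)$ is at least one at $\eta=0$ and at most one at $\eta=1$, so a suitable $\eta$ exists. For every feasible $y$ and every $\eta'$, the definition of $\phi^*$ bounds the objective by the expression in braces in Eq. (4). Equality holds at $(w/n,\eta)$, and strict concavity gives uniqueness. The value lies in $[0,1]$ because $\phi\ge0=\phi(1)$.

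Since $q$ is monotone, the differences in Eq. (5) all have the same sign, which proves that identity. For Eq. (6), first change $\ell$ to $\ell'$ with $\eta$ fixed, and then apply Eq. (5) at $\ell'$. Danskin's theorem gives Eq. (2). The remaining bounds follow from Eq. (6) and Assumption 1. □

**Lemma 2.** *Let $M$ be the number of states that occur at least $k$ times. If $N\le2kn$ and $m=n(N/(6kn))^k$, then $\Pr(M<m/2)\le5/m$.*

*Proof.* Extend the log to an infinite sequence and consider its first $N'\sim\mathrm{Poisson}(N/2)$ entries. The state counts are independent Poisson variables with mean $N/(2n)\le k$. The number $M'$ of counts that reach $k$ is therefore binomial, with

$$N/2\ge\mathbb EM'\ge ne^{-k}(N/(2n))^k/k!\ge m.$$

Chebyshev's inequality gives $\Pr(M'<m/2)\le4/m$ and $\Pr(N'>N)\le2/N\le1/m$. When $N'\le N$, we have $M\ge M'$. □

**Lemma 3.** *Conditionally on $M\ge BT$, Algorithm 1 satisfies*

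$$\mathbb E\|v_t-\nabla\Phi(x_t)\|^2\le C\epsilon'^2+C^k\big(1/B+(BT/n)^2\big). \tag{7}$$

*Proof.* A polynomial of degree at most $k$ that is bounded by $C$ on $Z$ has coefficients of total absolute value at most $C^k$. Indeed, it has at most $(k+1)^p$ tensor Chebyshev coefficients, each at most $2^pC$, and the coefficients of the $j$th Chebyshev polynomial have total absolute value at most $3^j$.

Consequently, $u_t(\eta)$ and $u_t'(\eta)$ are combinations, with total coefficient at most $C^k$, of at most $C^k$ batch averages of monomial statistics. These statistics are bounded in norm by $C^k$ and do not depend on $\eta$.

By symmetry, the first $BT$ listed states form a uniform sample without replacement. Given the list, the retained samples are independent with laws $P_i$. Hence, given the earlier batches, $\mathcal B_t$ is uniform among the unused states, and its samples are fresh. Each batch average has variance at most $C^k/B$. Its mean differs from the average over all states by at most $C^kBT/n$. Writing $g_i=g_i(x_t)$ and

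$$\zeta=\max_{\eta\in H}\Big(|u_t(\eta)-\operatorname{avg}_iU_\eta(g_i)|+\|u_t'(\eta)-\operatorname{avg}_i\nabla g_i^\top V_\eta(g_i)\|\Big),$$

we obtain $\mathbb E\zeta^2\le C^k(1/B+(BT/n)^2)$.

Let $S(\eta)=\operatorname{avg}_iW_\eta(g_i)-1$. This function is Lipschitz and has a zero, so $|S|\le C\epsilon'$ at some grid point. On the grid, $|u_t(\eta)-1-S(\eta)|\le\epsilon'+\zeta$. The choice of $\eta_t$ thus gives $|S(\eta_t)|\le C\epsilon'+2\zeta$. By Eq. (5), this also bounds the average distance between $W_{\eta_t}(g_i)$ and the true weights. Eq. (2) now yields $\|v_t-\nabla\Phi(x_t)\|\le C(\epsilon'+\zeta)$. □

The last lemma turns either kind of failure in Definition 1 into a hard family. In the first case we hide a correlation between values and gradients. In the second we hide the adversary's normalization.

**Lemma 4.** *Let $\delta\in(0,1/2)$, $k\ge2$, $\eta_0\in[\delta,1-\delta]$ and $\Delta>0$. Suppose that, in the uniform norm on $Z_\delta$, one of the following holds:*

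- *(A) some component $W_{\eta_0}\partial_lf$ has distance $\Delta$ from the polynomials of degree at most $k-2$;*
- *(B) $W_{\eta_0}$ has distance $\Delta$ from the polynomials of degree at most $k-1$.*

*Let $n\ge C\Delta^{-2}$ and $0<\alpha\le c$. There are a fair random sign $\sigma$ and random laws $P_i$ of $\xi=(a,b)\in\mathbb R^p\times\mathbb R^p$, with $\|a\|+\|b\|\le2p$, whose means $(a_i,b_i)$ satisfy $b_i+sa_i\in Z$ for $|s|\le1$. Let $F(s)$ be the maximum in Eq. (1) with $g_i=b_i+sa_i$. For a deterministic $\mu_0\in[-1,1]$, equal to zero in case (A), the following hold.*

1. *$|F'(s)-F'(0)|\le C\alpha^2|s|$.*
2. *With probability at least $0.9$, $\sigma(F'(0)-\mu_0)\ge c\alpha\Delta$.*
3. *Every guess of $\sigma$ from the log errs with probability at least $0.4$ if $N\le kn^{1-1/k}/7$. In case (A), this also holds if $\alpha^2n(6N/(kn))^k\le c$.*

*Proof.* Write $W=W_{\eta_0}$, and note that $\Delta\le C$. By the Hahn–Banach and Riesz theorems, some signed measure of total variation one annihilates the stated polynomials and integrates the stated function to $\Delta$. Equivalently, there is a random pair $(\beta,u)\in Z_\delta\times\{\pm1\}$ such that $\mathbb E[uQ(\beta)]=0$ for each such polynomial $Q$, and

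$$\mathbb E[uW(\beta)\partial_lf(\beta)]=\Delta\ \text{ in case (A)},\qquad \mathbb E[uW(\beta)]=\Delta\ \text{ in case (B)}.$$

*Anchoring the multiplier.* Fix interior points $z_\pm$ of $Z$ with $f(z_-)<\delta/2$, $f(z_+)>1-\delta/2$ and $\nabla f(z_+)\ne0$. They exist by the mean value theorem, applied along an interior segment on which $f$ passes from near $0$ to near $1$.

Independently, make each state *active* with probability $\pi_0$, or an *anchor* with $b_i=z_\pm$ with probability $\pi_\pm$. We require

$$\pi_0\,\mathbb EW(\beta)+\pi_-W(z_-)+\pi_+W(z_+)=1. \tag{8}$$

We have $0\le W\le q(1)$ and

$$W(z_-)\le q(-\delta/2)<1<q(\delta/2)\le W(z_+).$$

So for a small constant $\pi_0>0$, Eq. (8) has a solution with $\pi_+\ge c$. If $q\equiv1$, take $\pi_0=1$; case (B) then cannot occur.

*Case (A).* An active state draws a copy $(b_i,u_i)$ of $(\beta,u)$ and sets $a_i=\sigma\alpha u_ie_l$. Anchors have $u_i=0$ and $a_i=0$. Then

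$$\sigma F'(0)=\alpha\operatorname{avg}_i w_iu_i\,\partial_lf(b_i).$$

By Eq. (5), replacing $w_i$ with $W(b_i)$ changes this by at most $C\alpha|\operatorname{avg}_iW(b_i)-1|$. Eq. (8) and Chebyshev's inequality give $\sigma F'(0)\ge\alpha(\pi_0\Delta-Cn^{-1/2})$ with probability at least $0.9$. This proves claim 2.

*Case (B).* Here $\mathbb Eu=0$. An active state draws $b_i$ from the law of $\beta$ given $u=\sigma$. Anchors at $z_+$ have $a_i=-\alpha\nabla f(z_+)/\|\nabla f(z_+)\|$, and all other states have $a_i=0$. Let $\hat\pi_+$ be the fraction of anchors at $z_+$. With probability at least $0.9$,

$$|\operatorname{avg}_iW(b_i)-1-\sigma\pi_0\Delta|+|\hat\pi_+-\pi_+|\le Cn^{-1/2}.$$

Since $q$ is monotone and Lipschitz, the true multiplier at $s=0$ then satisfies $\sigma(\eta-\eta_0)\ge c\Delta$. Also $f(z_+)-\eta_0\in[\delta/2,1-\delta]$, and $q'\ge c$ on $[0,1]$. Hence the true weight $w_+$ of these anchors satisfies $\sigma(W(z_+)-w_+)\ge c\Delta$. Since $F'(0)=-\alpha\|\nabla f(z_+)\|\hat\pi_+w_+$, claim 2 holds with

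$$\mu_0=-\alpha\|\nabla f(z_+)\|\,\pi_+W(z_+).$$

In both cases $\|a_i\|\le\alpha$. For small $\alpha$ this gives $b_i+sa_i\in Z$, and Eq. (6) gives claim 1.

*The samples.* Put $\vartheta_i=(a_i,b_i)\in[-1,1]^{2p}$. To draw from $P_i$, choose one of the $2p$ coordinates $j$ uniformly, set it to $\pm2p$ with probability $(1\pm\vartheta_{i,j})/2$, and set the others to zero. This law has mean $\vartheta_i$ and is affine in $\vartheta_i$. After averaging over $\vartheta_i$, the law of $r$ samples from one state therefore depends only on the moments of $\vartheta_i$ up to order $r$.

The moments of order less than $k$ do not depend on $\sigma$. In case (A), each term that is odd in $\sigma$ is a multiple of $\mathbb E[uQ(\beta)]$ with $\deg Q\le k-2$. In case (B), $\mathbb E[Q(\beta)\mid u=\sigma]=\mathbb EQ(\beta)$ whenever $\deg Q\le k-1$.

Condition on the sequence of states in the log, and let $r_i$ be the count of state $i$. Under either sign, the data from different states are independent. The two conditional laws thus coincide unless some $r_i\ge k$. The total variation distance between the two laws of the log is therefore at most

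$$\sum_i\mathbb E\binom{r_i}{k}\le n\Big(\frac{eN}{kn}\Big)^k.$$

This is at most $(e/7)^2<0.2$ when $N\le kn^{1-1/k}/7$.

In case (A), fix $(b_i,u_i)$. Changing $\sigma$ then changes the law of one sample by $O(\alpha^2)$ in Kullback–Leibler divergence. By convexity, the divergence between the two laws of the log is at most

$$C\alpha^2\sum_i\mathbb E[r_i\mathbf 1\{r_i\ge k\}]\le C\alpha^2k\sum_i\mathbb E\binom{r_i}{k}\le C\alpha^2n\Big(\frac{6N}{kn}\Big)^k.$$

Pinsker's inequality completes claim 3. □

*Proof of Theorem 1.* For the upper bound, run Algorithm 1 with $\epsilon'=\epsilon/C$, so that $k=\bar k$. For a large constant $C_1$, set

$$T=\lceil C_1\epsilon^{-2}\rceil,\qquad B=\lceil C_1^k\epsilon^{-2}\rceil,\qquad N=\big\lceil 6kn(2BT/n)^{1/k}\big\rceil.$$

This $N$ is within the bound in Eq. (3). The hypothesis on $n$ ensures that $N\le2kn$ and that the right side of Eq. (7) is at most $\epsilon^2/8$. Smoothness gives

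$$\Phi(x_{t+1})\le\Phi(x_t)-\frac1{2L}\|\nabla\Phi(x_t)\|^2+\frac1{2L}\|v_t-\nabla\Phi(x_t)\|^2.$$

Summing over $t$ and using Lemma 3,

$$\mathbb E\big[\|\nabla\Phi(\hat x)\|^2\,\big|\,M\ge BT\big]\le C/T+\epsilon^2/8\le\epsilon^2/4.$$

By Lemma 2, the event $M<BT$ has probability at most $5/(2BT)$. As $\nabla\Phi$ is bounded, it adds at most $\epsilon/2$ to the expected gradient norm.

For the lower bound, let $k=\underline k$. The case $k=1$ is trivial. Otherwise, $k-1$ fails in Definition 1, so Lemma 4 applies with $\Delta>C\epsilon$. Take $\alpha$ to be a small constant, and set

$$g(x;\xi)=a\sin x+b,\qquad h(x)=\cos x-\mu_0\sin x,\qquad x\in\mathbb R.$$

Assumption 1 holds. By claim 1,

$$\Phi'(x)=-\sin x+(F'(\sin x)-\mu_0)\cos x=-\rho(x)\sin x+(F'(0)-\mu_0)\cos x$$

for some $\rho(x)\ge1/2$. Suppose the event in claim 2 holds and $\sigma\sin2x\le0$. Then the last two terms cannot have opposite signs, so $|\Phi'(x)|\ge c\Delta$.

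Now use the sign of $\sin2\hat x$ as a guess of $\sigma$. If $N\le kn^{1-1/k}/7$, then with probability at least $0.3$ the guess is wrong and the event in claim 2 holds. Thus $\mathbb E|\Phi'(\hat x)|\ge0.3c\Delta>\epsilon$ once the constant $C$ of the theorem is large enough. This holds on average over the family, and hence for some instance. □

*Proof of Corollary 1.* Let $\Psi(z,\eta)=\phi^*(f(z)-\eta)$, so that $\nabla_z\Psi=W_\eta\nabla f$ and $\partial_\eta\Psi=-W_\eta$. Polynomials of bounded degree form a closed space. Therefore, if every $\Psi(\cdot,\eta)$ has degree at most $k$, then $k_0(\epsilon)\le k$ for all $\epsilon$.

Conversely, let $k\ge2$ and suppose some $\Psi(\cdot,\eta)$ is not a polynomial of degree at most $k-1$. By continuity, this remains true on some $Z_\delta$ for some $\eta\in[\delta,1-\delta]$ with $\delta>0$. Its gradient then has positive distance from the polynomial maps of degree at most $k-2$, so $k_\delta(\epsilon)\ge k$ for small $\epsilon$. Both statements follow from Theorem 1. □

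## 5 Distributionally Robust Value Function Approximation

We now apply the theory to the problem used in the experiments of [Gao *et al.*, 2021]. Here $f(z)=z^2$, and $g(x;\xi)$ is the temporal-difference error of one transition. After rescaling, their Eq. (31) has the $\chi^2$ penalty with $\tau=R^2/2$, where $R$ bounds the mean residuals. We write $\tau=0$ for the problem with no adversary. The Kullback–Leibler penalty is $\phi(w)=(w\log w-w+1)/\tau$.

**Corollary 2.** *For $f(z)=z^2$, the rates in the table of Section 1 hold, with $n\to\infty$ first and then $\epsilon\to0$. Moreover, for small $\epsilon$, every penalty in Assumption 2 requires $\Omega(n^{3/4})$ samples. It requires $\Omega(n^{5/6})$ unless its objective equals the $\chi^2$ objective for some $\tau\le1$.*

*Proof.* We use two theorems of Bernstein [Meinardus, 1967; DeVore and Lorentz, 1993]. The best degree-$D$ error for $|t|$ on $[-1,1]$ is at least $c/(D+1)$. For a smooth function $J$ on an interval of length $\ell$, the best degree-$D$ error equals $2(\ell/4)^{D+1}|J^{(D+1)}(t)|/(D+1)!$ at some point $t$ of the interval.

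For the $\chi^2$ penalty, $q(t)=(1+\tau t)_+$. If $\tau\le1$, then $\phi^*(t)=t+\tau t^2/2$ on $[-1,1]$, and Corollary 1 gives the first two rows.

If $\tau>1$, choose $\eta_0\in(1/\tau,1)$ and put $z_0=\sqrt{\eta_0-1/\tau}$. Then $W_{\eta_0}(z)=\tau(z^2-z_0^2)_+$. Take $\delta$ so small that $\eta_0\in[\delta,1-\delta]$ and $z_0<1-\delta$. An approximant to $2zW_{\eta_0}(z)$ may be replaced by its odd part $2zQ(z^2)$. Restricting $z^2$ to a small interval centered at $z_0^2$ and applying the first Bernstein theorem gives

$$\min_{\deg Q\le k}\ \max_{z\in Z_\delta}|2zW_{\eta_0}(z)-Q(z)|\ge\frac c{k+1}. \tag{9}$$

Together with Jackson's theorem, this shows that both degrees in Theorem 1 are $\Theta(1/\epsilon)$.

For the Kullback–Leibler penalty, $W_\eta(z)=e^{\tau(z^2-\eta)}$. Any approximant to $W_\eta$ may be replaced by its even part $Q(z^2)$, and $2zQ(z^2)$ then approximates $W_\eta f'$. By the second Bernstein theorem, the best error with $\deg Q=D$ is $\exp(-(1+o(1))D\log D)$. Both degrees are therefore $(2+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$.

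Finally, suppose every $\phi^*(z^2-\eta)$ is a polynomial in $z$ of degree at most five. Since it is even, $\phi^*$ is quadratic on each interval $[-\eta,1-\eta]$, and hence on $[-1,1]$. Thus $q(t)=1+\tau t$ there. Assumption 2 forces $\tau>0$, and $q\ge0$ forces $\tau\le1$. By Eq. (4), this is the $\chi^2$ objective. In every other case, Corollary 1 gives $\Omega(n^{5/6})$. □

The $\chi^2$ penalty thus realizes both extremes. For $R\le\sqrt2$ it is the only cheapest robust penalty. For $R>\sqrt2$ the adversary can give a state weight zero, and the response degree has the largest possible order.

For linear value functions we can say more. Let $h=0$, let $x$ range over the unit ball of $\mathbb R^d$, and let $g(x;\xi)=\langle a,x\rangle+b$ for $\xi=(a,b)$. Assume $\|a\|+|b|\le2$ for the samples and $\|a_i\|+|b_i|\le1$ for their means. Let $\mathcal R_\tau(N,n)$ be the minimax value of $\mathbb E\Phi(\hat x)-\min\Phi$ under the $\chi^2$ penalty, over all such instances in all dimensions.

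**Theorem 2.** *For $n\ge n_0(\tau)$ and $1\le N\le n$, up to factors that depend only on $\tau$,*

$$\mathcal R_\tau(N,n)\asymp\begin{cases}\min\{1,\sqrt n/N\},&\tau=0,\\[2pt] \min\{1,n^{3/2}/N^2\},&0<\tau\le1,\\[2pt] \Big(\dfrac{\log((n/N)\log n)}{\log n}\Big)^2,&\tau>1.\end{cases}$$

*Proof.* Put $\lambda=N/n$, $\Lambda=\log(\lambda^{-1}\log n)$ and $K=(\log n)/\Lambda$. For large $n$ we have $1/2\le K\le\log n$, and the third rate is $K^{-2}$.

*A convex surrogate.* We construct a polynomial $\tilde\phi$ of degree at most $k/2$ that is convex and nondecreasing on $[-1,1]$. Let $\omega=\max_{[-1,1]}|\tilde\phi-\phi^*|$. For $\tau\le1$, take $\tilde\phi=\phi^*$, so that $\omega=0$, with $k=2$ if $\tau=0$ and $k=4$ otherwise.

For $\tau>1$, let $j$ be odd and let $\mathsf T_j$ be the Chebyshev polynomial. Consider the Jackson-type density $J(s)\propto(\mathsf T_j(s/2)/s)^4$ on $[-2,2]$, an even polynomial of degree $4j-4$. Since $|\mathsf T_j(s)|=|\sin(j\arcsin s)|$, the ratio $|\mathsf T_j(s/2)/s|$ is at most $\min\{j,1/|s|\}$, and it is at least $j/\pi$ for $|s|\le1/j$. Hence $\int s^2J\le C/j^2$. For $|t|\le1$, set

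$$\tilde\phi(t)=\int_{-2}^2\phi^*(t-s)J(s)\,ds=\frac\tau2\int_{-2}^{t+1/\tau}\Big(t+\frac1\tau-s\Big)^2J(s)\,ds-\frac1{2\tau}.$$

The first expression shows that $\tilde\phi$ is convex and nondecreasing. The second shows that it is a polynomial of degree less than $4j$, so we take $k=8j$. Since $q$ is Lipschitz and $J$ is even, $\omega\le C/k^2$.

*Upper bound.* For $v=(x,\eta)$ with $\|x\|\le1$ and $\eta\in[0,1]$, define

$$Q_\eta(z)=\eta+\tilde\phi(z^2-\eta),\qquad A_i(v)=Q_\eta(g_i(x)),\qquad A=\operatorname{avg}_iA_i.$$

Each $A_i$ is convex. The estimator $\hat A_i(v)=\hat Q_\eta(g(x;\xi_{i,1}),\dots,g(x;\xi_{i,k}))$ has mean gradient $\nabla A_i(v)$. The coefficient bound in the proof of Lemma 3, applied to $Q_\eta$ and $\partial_\eta Q_\eta$, gives $\|\nabla\hat A_i\|\le C^k$.

Take $m$ from Lemma 2 and $T=\lceil m/2\rceil$. If $M<T$, return zero. Otherwise, run projected stochastic gradient descent on the first $T$ listed states $i_1,\dots,i_T$, with step size $C^{-k}T^{-1/2}$, and return the average iterate. For a minimizer $v^*$ of $A$, the usual telescoping inequality gives

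$$\sum_{t\le T}\langle\nabla\hat A_{i_t}(v_t),v_t-v^*\rangle\le C^k\sqrt T. \tag{10}$$

Let $A^{(t)}$ be the average of $A_i$ over the $n-t+1$ unused states. By convexity, the conditional mean of the $t$th term in Eq. (10) is at least

$$A^{(t)}(v_t)-A^{(t)}(v^*)\ge A(v_t)-A(v^*)-2\sup|A^{(t)}-A|.$$

As in [Shamir, 2016], it remains to bound this supremum. With $\vartheta_i=(a_i,b_i)$, we have $g_i(x)^r=\langle\vartheta_i^{\otimes r},(x,1)^{\otimes r}\rangle$ and $\|\vartheta_i^{\otimes r}\|\le1$. The average of these tensors over a uniform subset of size $n-t+1$ deviates from their full average by at most $(n-t+1)^{-1/2}$ in expected norm. Therefore $\mathbb E\sup|A^{(t)}-A|\le C^k(n-t+1)^{-1/2}$ in every dimension, and these terms sum to at most $C^k\sqrt T$.

The event $M<T$ contributes at most $\min\{1,5/m\}\le\sqrt{5/m}$. By Eq. (4),

$$\mathcal R_\tau\le C^km^{-1/2}+2\omega\le\big(n^{-1}(Ck/\lambda)^k\big)^{1/2}+2\omega. \tag{11}$$

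Together with $\mathcal R_\tau\le1$, this proves the first two upper bounds. For $\tau>1$, we may assume $K\ge32$. Take the largest odd $j\le K/32$, so that $k\asymp K$ and $k\le K/4$. For large $n$,

$$(Ck/\lambda)^k\le e^{2k\Lambda}\le\sqrt n.$$

Eq. (11) is then at most $n^{-1/4}+CK^{-2}\le CK^{-2}$.

*Lower bound.* Use case (A) of Lemma 4 with $g(x;\xi)=ax+b$, so that $\Phi=F$ on $[-1,1]$. Choose

$$\alpha=c\min\Big\{\Delta,\ \big(n(6\lambda/k)^k\big)^{-1/2}\Big\}.$$

By claims 1 and 2, with probability at least $0.9$ we have $\sigma F'\ge c\alpha\Delta$ throughout $[-1,1]$. Every $x$ with $\sigma x\ge0$ then has excess risk at least $c\alpha\Delta$. Claim 3, applied to the guess $-\operatorname{sign}\hat x$, gives $\mathcal R_\tau\ge c\alpha\Delta$.

For $\tau=0$ take $k=2$, and for $0<\tau\le1$ take $k=4$. In both cases $2zW_{1/2}(z)$ has degree exactly $k-1$. Hence $\Delta$ is a positive constant, which gives the first two rates.

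For $\tau>1$, take $k=\lceil6K\rceil$. Then $k/(6\lambda)\ge e^\Lambda/\Lambda\ge e^{\Lambda/2}$, so $n(6\lambda/k)^k\le1$. By Eq. (9), $\Delta\ge c/K$, and thus $n\ge C\Delta^{-2}$ for large $n$. We conclude that $\mathcal R_\tau\ge cK^{-2}$. □

These hard instances are Bellman residual problems. Give the $n$ states feature zero. Let each transition pay reward $-b$ and lead to one of three auxiliary states, the one with feature $-a/\gamma$, where $\gamma$ is the discount factor.

## 6 Conclusions

Distributionally robust compositional problems can be solved from logs that miss almost every state. The required length is governed by the polynomial degree of the adversary's best response. For robust value function approximation, this gives three phases, with a sharp transition at the point where the adversary can discard a state.

The results assume independent, uniformly sampled states, and their constants depend on the penalty and the inner dimension. Theorem 1 requires $n$ to be exponential in the response degree, and we do not claim that its factor $\epsilon^{-4/\bar k}$ is optimal. We have not evaluated the method numerically.
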